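\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}

\title{Policy Depth and the Limits of Robust Estimation\\ in Structural Nested Mean Models for Shift Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{shahn} introduced Structural Nested Mean Models (SNMMs) for modified treatment policies and implemented Neyman orthogonal estimators using a location model for treatment. We ask how inaccurate the nuisance estimates can be if the blip parameter is still to be estimated at the root-$n$ rate. We consider policies that shift treatments in a window by a fixed amount, and linear blip models in which the effect of the shift depends only on covariates. The covariate law is atomless, the treatment residual is independent of the covariates, and the treatment and outcome regressions are known only up to sup-norm errors $\eta$ and $\rho$. The answer depends on the policy's \emph{depth} $k$, the number of times in succession that it can move a treatment value. For finite $k$ and any positive analytic residual density, root-$n$ estimation requires $\rho\eta^k=O(n^{-1/2})$. If the density is also non-Normal and satisfies a non-oscillation condition, this requirement is sufficient. For an unrestricted shift and a known log-gamma residual density, we find the minimax error up to a logarithmic factor. With fixed $\eta$ and $\rho$ it is $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$. We also give versions for a fixed number of treatment times and for a point exposure under parallel trends.
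\end{abstract}

\section{Introduction}
Modified treatment policies (MTPs) assign treatment as a function of the value it would otherwise have taken \citep{haneuse,diaz}. \citet{shahn} adapted the SNMMs of \citet{robins94} to these policies. Algorithm 1 of that paper fits an outcome regression and a treatment regression, and obtains a density ratio from a model for the treatment residual. The accompanying Theorem 1 states root-$n$ asymptotic normality under $L_2$ consistency of the nuisance estimates and unspecified regularity conditions. The usual analysis of an orthogonal score needs more: the product of the two errors should be $o(n^{-1/2})$ \citep{dml}. We study how far that requirement can be weakened by any estimator.

We use the structure-agnostic framework of \citet{bkw}, in which nothing is known about a nuisance function except its distance from a pilot estimate. The closest results concern the partially linear model. There, \citet{msz} showed that second-order orthogonality is possible precisely when the treatment residual is not Normal. \citet{jms} proved that the product rate is essentially optimal for binary or Normal treatments, and constructed estimators of arbitrarily high order for independent non-Normal residuals. General constructions of higher-order orthogonal scores appear in \citet{wl}, \citet{bjw} and \citet{bjnw}. The estimators for the partially linear model do not carry over to our problem, because an SNMM for a shift leaves a periodic function of treatment unspecified.

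In this paper, we show that for shifts on a bounded window the attainable order is finite and is set by the policy. Let $k$ be the number of successive steps the policy can take, and let $\eta$ and $\rho$ be the sup-norm errors of the treatment and outcome pilots. In the location model of Section \ref{sec:notation}, root-$n$ estimation is possible if and only if
\[
\rho\,\eta^{k}=O(n^{-1/2}).
\]
This holds for every non-Normal density in a class of analytic densities containing the Student $t$, logistic, log-gamma and finite Normal mixture families. If the two errors are equal, the familiar threshold $n^{-1/4}$ becomes $n^{-1/(2k+2)}$. We know of no earlier treatment effect problem with matching upper and lower bounds at each such order. For the unrestricted shift, the answer depends on the residual density. With gamma doses and a proportional policy, we show that the root-$n$ rate can be missed by only a subpolynomial factor even when neither pilot is consistent, and we identify that factor.

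Section \ref{sec:notation} sets up the problem. Section \ref{sec:exch} gives the lower bounds and estimators under exchangeability, and Section \ref{sec:pt} transfers the point exposure results to parallel trends. Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Notation, Policy Depth, and Minimax Error}\label{sec:notation}
We observe $n$ independent copies of $(L,A,Y)$, where $L$ is a covariate vector with a fixed atomless law, $A$ is a real treatment and $Y$ is an outcome. Fix $\delta>0$ and consider the MTP
\[
g(a)=a+\delta\,\one\{a\in\mathcal W\},\qquad \mathcal W=[0,\ell)\quad\text{or}\quad\mathcal W=\mathbb R .
\]
Starting the window at zero is only a choice of origin. The \emph{depth} of $g$ is $k=\lceil \ell/\delta\rceil$ for a bounded window and $k=\infty$ for the unrestricted shift. For example, adding \$2 to wages that are at least \$4 and below \$10 has depth 3. Multiplying every dose by a fixed factor is an unrestricted shift of log dose.

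Let $\mu(a,l)=E[Y|A=a,L=l]$. Under consistency, positivity and MTP exchangeability, the blip $\gamma(a,l)=E[Y-Y(g(a))|A=a,L=l]$ equals $\mu(a,l)-\mu(g(a),l)$ \citep[Section 3.1]{shahn}. On the window we use the SNMM from that paper's algorithms:
\begin{equation}\label{snmm}
\mu(a,l)-\mu(g(a),l)=-\delta\,s(l)^\top\psi\;\one\{a\in\mathcal W\}.
\end{equation}
The basis $s$ is known and bounded, its first coordinate is 1, and $E[s(L)s(L)^\top]$ is nonsingular.

Write $A=X+\delta I$, with $X\in[0,\delta)$ and $I$ an integer, and let $h(x,l)=\mu(x,l)$ for $x\in[0,\delta)$. Iterating \eqref{snmm} gives
\begin{equation}\label{orbit}
\mu(x+i\delta,l)=h(x,l)+i\delta\,s(l)^\top\psi,\qquad x\in\mathcal X,\ i\in\mathcal I.
\end{equation}
For a bounded window, $\mathcal X=[0,\ell-(k-1)\delta)$ and $\mathcal I=\{0,\ldots,k\}$. For the unrestricted shift, $\mathcal X=[0,\delta)$ and $\mathcal I=\mathbb Z$. The SNMM places no restriction on $h$.

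Treatment follows the location model
\begin{equation}\label{loc}
A=m(L)+\varepsilon,\qquad \varepsilon\text{ independent of }L\text{ with density }f>0.
\end{equation}
The density $f$ is known unless stated otherwise. The analyst has pilots $\hat m$ and $\hat h$, bounded in absolute value by a constant $B$. We treat them as fixed, as when they are fitted on separate data. For $\eta,\rho\in(0,1]$, let $\mathcal P$ contain all laws satisfying \eqref{snmm} for some $\psi$, \eqref{loc}, and
\[
\|m-\hat m\|_\infty\le\eta,\qquad \|h-\hat h\|_\infty\le\rho,\qquad Var(Y|A,L)\le2.
\]
The minimax error is
\[
R_n=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P(|\hat\psi-\psi|>r)\le0.1\Big\}.
\]
The pilots, $\eta$ and $\rho$ may vary with $n$. Positive constants $c$ and $C$ may depend on $f,\delta,\ell,B,s$ and the law of $L$, but not on $n,\eta,\rho$ or the pilots. All bounds are for $n$ larger than such a constant.

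Call $f$ \emph{tame} if it is positive and real analytic on $\mathbb R$, and every polynomial in $y$ and finitely many of the functions $f^{(j)}(y+i\delta)$ either vanishes identically or has finitely many zeros. This is the non-oscillation condition. To see that it is mild, consider functions built from $y$ and constants by finitely many sums, products, exponentials, and logarithms of positive functions. They are analytic, and their class is closed under differentiation and translation. Each has a constant sign, possibly zero, near $+\infty$ and near $-\infty$ \citep{hardy}. Hence every positive density of this form is tame, including all those named in the Introduction.

\section{Lower Bounds and Estimation Under Exchangeability Assumptions}\label{sec:exch}
\subsection{Point Exposure Setting: Bounded Windows}
Let $k<\infty$ and write $f_i(y)=f(y+i\delta)$. Two determinants govern the problem, each with rows indexed by $i=0,\ldots,k$:
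\[
W=\det\big[f_i,\ f_i',\ \ldots,\ f_i^{(k-1)},\ f_i^{(k)}\big],\qquad
D=\det\big[f_i,\ f_i',\ \ldots,\ f_i^{(k-1)},\ i f_i\big].
\]
By \eqref{orbit}, information about $\psi$ comes from comparisons among $k+1$ treatment values. Where $D\neq0$, some contrast of these values is informative about $\psi$ and is unaffected by the first $k$ terms of a Taylor expansion in $m-\hat m$. Where $W\ne0$, no nonzero contrast also removes the next term.

\begin{lemma}\label{lem:det}
If $f$ is a positive analytic density, then $W$ is not identically zero. If $f$ is tame, and either $k=1$ or $f$ is not Normal, then $D$ is not identically zero.
\end{lemma}

\begin{theorem}[Lower bound, finite depth]\label{thm:lower}
Let $k<\infty$ and let $f$ be positive and analytic.
\begin{enumerate}
\item \textbf{Threshold.} For every sequence of pilots, $R_n\ge cn^{-1/2}$, and $R_n=O(n^{-1/2})$ only if $\rho\eta^k=O(n^{-1/2})$.
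\item \textbf{Rate.} If $|W(x-\hat m(l))|\ge\nu>0$ for all $x\in[0,\delta)$ and all $l$, then
\[
R_n\ge c_\nu\,(n^{-1/2}+\rho\eta^k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Thus consistency of the pilots cannot by itself guarantee the root-$n$ rate, even in sup norm and with $f$ known. The hypothesis of part 2 holds for all pilots when $f$ is logistic or log-gamma. In those cases $f^{(j)}/f$ is a polynomial of exact degree $j$ in $(1+e^{-y})^{-1}$ or in $e^y$, respectively, so $W$ is a nonvanishing multiple of a Vandermonde determinant. For any tame $f$, it holds for each sufficiently large constant pilot $\hat m$.

To attain the bound, we solve $\mathbb P_n\phi(\psi)=0$ for a score
\begin{equation}\label{score}
\phi(\psi)=s(L)\,w(A,L)\,\{Y-\hat h(X,L)-\delta I\,s(L)^\top\psi\},
\end{equation}
where $\mathbb P_n$ is the sample mean. Algorithm \ref{alg} specifies the weight $w$. It applies the idea of orthogonalizing against successive nuisance derivatives \citep{wl,bjw} separately to each set $\{x,x+\delta,\ldots,x+k\delta\}$.

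\begin{algorithm}[H]
\caption{Estimator of order $k$ for a point exposure}\label{alg}
\begin{algorithmic}[1]
\Require Data; pilots $\hat m,\hat h$; a function $\tilde f$, equal to $f$ when $f$ is known
\ForAll{subjects with $X\in\mathcal X$ and $0\le I\le k$}
\State $y\gets X-\hat m(L)$ and $F\gets[\tilde f^{(j)}(y+i\delta)]_{0\le i\le k,\ 0\le j<k}$
\State $v_i\gets\det[F,\mathbf e_i]$ for $i=0,\ldots,k$, where $\mathbf e_i$ is the $i$th coordinate vector
\State $w\gets v_I\sum_{i=0}^k i\,\tilde f(y+i\delta)\,v_i$
\EndFor
\State Set $w\gets0$ for the remaining subjects
\State Return the root $\hat\psi$ of the linear equation $\mathbb P_n\phi(\psi)=0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound, finite depth]\label{thm:upper}
Let $k<\infty$ and let $f$ be tame. Suppose that $k=1$ or $f$ is not Normal.
\begin{enumerate}
\item \textbf{Orthogonality.} With $\tilde f=f$, the score satisfies $|E\phi(\psi)|\le C\rho\eta^k$ at the true $\psi$, uniformly over $\mathcal P$.
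\item \textbf{Rate.} $R_n\le C(n^{-1/2}+\rho\eta^k)$. Algorithm \ref{alg} attains this bound when $\eta$ is below a constant.
\item \textbf{Unknown density.} Suppose $\eta\to0$ and $\rho\le n^{-a}$ for a known $a>0$. The same rate, with a constant depending also on $a$, is attained without knowing $f$. One takes $\tilde f$ to be a suitable kernel estimate of the density of $A-\hat m(L)$ from a separate half of the sample.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give the equivalence stated in the Introduction, for every tame non-Normal density and every sequence of pilots. Part 3 needs no deconvolution, although the fitted residuals contain the error $m-\hat m$. \citet{jms} exploit a similar cancellation for residual cumulants.

\subsection{Point Exposure Setting: The Unrestricted Shift}
If \eqref{snmm} holds on $\mathbb R$, it holds on every bounded window. For tame non-Normal $f$, Theorem \ref{thm:upper} therefore gives the root-$n$ rate whenever $\eta\le n^{-a}$ for some $a>0$. Whether a polynomial rate is needed now depends on the density.

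\begin{theorem}[Infinite depth]\label{thm:inf}
Let $\mathcal W=\mathbb R$.
\begin{enumerate}
\item \textbf{Log-gamma residual.} Let $f(y)=\exp(\kappa y-e^y)/\Gamma(\kappa)$ with $\kappa>0$, and let $\tau\ge0$ solve
\begin{equation}\label{tau}
\tau^2/2+\tau\log(1/\eta)=\delta\max\{\log(\rho\sqrt n),0\}.
\end{equation}
Then
\[
c\,(1+\tau)^{-C}e^{\kappa\tau/2}\ \le\ \sqrt n\,R_n\ \le\ C\,e^{\kappa\tau/2}.
\]
\item \textbf{Normal residual.} If $f$ is the $N(0,\sigma^2)$ density, then for each integer $J\ge1$,
\[
c_J\big[n^{-1/2}+\min\{\rho\eta,\ n^{-1/2}\eta^{-J}\}\big]\le R_n\le C(n^{-1/2}+\rho\eta).
\]
These bounds also hold for every bounded window.
\item \textbf{A mixture matched to the shift.} If $f$ is the equal mixture of $N(0,\sigma^2)$ and $N(\delta,\sigma^2)$, then $R_n\asymp n^{-1/2}$ whenever $\eta\le\delta/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:inf}.
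\end{proof}

In part 1, the dose $e^A$ follows a gamma regression with log link, and the policy multiplies it by $e^\delta$. The root-$n$ rate is attainable exactly when $\tau$ is bounded, that is, when $\rho\eta^J=O(n^{-1/2})$ for some fixed $J$. Consistent pilots are again insufficient. However, even if $\eta$ and $\rho$ stay fixed,
\[
R_n=n^{-1/2}\exp\Big\{\frac\kappa2\sqrt{\delta\log n}+O(\log\log n)\Big\}.
\]
Part 2 is the Normal barrier of \citet{jms} in our setting, and we include it for comparison. It shows that the product rate is optimal for Normal residuals when $\eta$ is polynomially small. Part 3 gives a density that needs no consistent pilot under the unrestricted shift, although Theorem \ref{thm:lower} applies to it on every bounded window.

\subsection{Time-Varying Treatments}
Fix the number $T$ of treatment times, and let $H_t$ be the history before $A_t$, including covariates $L_t$. Policy $g_t$ shifts by $\delta_t$ on a window $\mathcal W_t$ of finite depth $k_t$. Define
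\[
\mu_{T-1}=E[Y|A_{T-1},H_{T-1}],\qquad \mu_t=E[\mu_{t+1}(g_{t+1}(A_{t+1}),H_{t+1})|A_t,H_t].
\]
Under the identification assumptions of \citet[Section 3.2]{shahn}, the blips are $\gamma_t=\mu_t(A_t,H_t)-\mu_t(g_t(A_t),H_t)$. We model them as
\[
\gamma_t(\psi_t)=-\delta_ts_t(H_t)^\top\psi_t\,\one\{A_t\in\mathcal W_t\}.
\]
Let $U_t(\psi)=Y-\sum_{j>t}\gamma_j(\psi_j)$ be the blipped down outcome. Working backwards in $t$, apply Algorithm \ref{alg} to $(H_t,A_t,U_t(\hat\psi))$.

\begin{theorem}[Time-varying treatments]\label{thm:tv}
Suppose \eqref{loc} holds at each time, given $H_t$, with a known tame non-Normal density. Let pilots bounded by $B$ estimate $m_t$ and the restriction of $\mu_t$ to $[0,\delta_t)$ with sup-norm errors at most $\eta_t\to0$ and $\rho_t\le1$. Assume $|s_t|\le B$, $E[s_ts_t^\top]\succeq B^{-1}\mathrm{Id}$ and $Var(U_t(\psi)|A_t,H_t)\le B$, where $B\ge6$.
\begin{enumerate}
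\item \textbf{Rate.} Uniformly over such laws, $\hat\psi_t-\psi_t=O_P\big(n^{-1/2}+\sum_{j\ge t}\rho_j\eta_j^{k_j}\big)$.
\item \textbf{Threshold.} Suppose all $\rho_t$ equal $\rho$, all $s_t$ equal 1, and all pilots are zero. Uniform root-$n$ estimation of $\psi$ is possible only if $\rho\eta_t^{k_t}=O(n^{-1/2})$ for every $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:tv}.
\end{proof}

\section{Lower Bounds and Estimation Under Parallel Trends Assumptions}\label{sec:pt}
Suppose outcomes $Y_0$ and $Y_1$ are measured before and after a point exposure. The MTP parallel trends assumption of \citet[Section 4.1]{shahn} identifies the blip as $\mu^d(a,l)-\mu^d(g(a),l)$, where $\mu^d(a,l)=E[Y_1-Y_0|A=a,L=l]$. Impose the conditions of Section \ref{sec:notation} on $Y=Y_1-Y_0$. The upper bounds of Theorems \ref{thm:upper} and \ref{thm:inf} then apply directly.

The lower bounds apply as well. Any law in $\mathcal P$ can be generated by taking $Y_0=0$ and drawing $Y_1(a)$, independently of $A$ given $L$, from the conditional law of $Y$ given $A=a$ and $L$. This construction satisfies both exchangeability and parallel trends.

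\section{Discussion and Future Work}\label{sec:disc}
An SNMM for an MTP links only those treatment values that the policy can reach from one another. This makes it a weaker assumption than a linear dose-response model, and our results give the cost in robustness. In the location model with a tame non-Normal residual, each additional step allowed by the window gains exactly one power of the treatment regression error in the condition for root-$n$ estimation.

The upper bounds rely on a correct SNMM, an independent residual and sup-norm control of the pilots. Their constants can grow with $k$, and we have not studied finite-sample performance. Several questions remain. First, we have not found the exact rate above the threshold when $W$ vanishes in the relevant range. Second, Theorem \ref{thm:inf} treats three families and does not classify all densities. Third, our lower bounds apply to any larger SNMM containing a constant blip on the window, but we have no matching upper bound for blips that vary with the natural dose. Finally, the attainable order may be smaller when the residual scale is also an unknown function of the covariates.

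\appendix
\section{Appendix}
\subsection{Two general bounds}
The first lemma uses random perturbations on a fine partition, as in \citet{robins09} and \citet{bkw}.

\begin{lemma}\label{lem:lo}
Let $\omega$ be a random label with finitely many values, and let $|u_\omega|\le\eta$ and $\|h_\omega\|_\infty\le\rho$. Consider the auxiliary law in which $L,\omega,\varepsilon$ are independent and $A=\hat m(L)+u_\omega+\varepsilon$. Under this law define, for $\alpha>0$,
\[
\bar h(A,L)=E[h_\omega(X,L)|A,L],\qquad d(A,L)=\one\{I\in\mathcal I\}\,\{\alpha I+\bar h(A,L)\}.
\]
If $nE[d^2]\le1$, then $R_n\ge\alpha/(2\delta)$.
\end{lemma}
\begin{proof}
Partition the covariate space into $N$ cells of equal probability. Give each cell an independent copy of $\omega$, and put $m=\hat m+u_\omega$ on that cell. With independent noise $\xi\sim N(0,1)$, consider two outcome models:
\begin{align*}
Y&=\one\{I\in\mathcal I\}\{\hat h(X,L)+h_\omega(X,L)+\alpha I\}+\xi,\\
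Y&=\one\{I\in\mathcal I\}\{\hat h(X,L)+h_{\omega'}(X,L)-\bar h(A,L)\}+\xi.
\end{align*}
In the first, $\omega$ is the label of the subject's cell. In the second, $\omega'$ is drawn afresh for each subject from the auxiliary conditional law of $\omega$ given $(A,L)$. For every assignment of labels, both models belong to $\mathcal P$. The first has $\psi=(\alpha/\delta,0,\ldots,0)$ and $h=\hat h+h_\omega$. The second has $\psi=0$, $h=\hat h$ and conditional variance at most $1+\rho^2$.

Average each sample law over the labels. Subjects in distinct cells have independent labels. So each average is within $n^2/N$ in total variation of the product law in which every subject receives a fresh label. These two product laws have the same distribution of $(A,L)$. Given $(A,L)$, their outcome laws are mixtures of unit-variance Normals that differ by the translation $d(A,L)$. By convexity, their Kullback--Leibler divergence is at most $nE[d^2]/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

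An estimator with error below $\alpha/(2\delta)$ with probability $0.9$ throughout $\mathcal P$ would force the two averages to be at distance at least $0.8$. This is a contradiction for large $N$.
\end{proof}

Taking $u_\omega=0$ and $h_\omega=0$ shows that
\begin{equation}\label{param}
R_n\ge cn^{-1/2}\quad\text{if $k<\infty$ or $f$ has finite variance.}
\end{equation}

For a weight $w$ supported on $\{X\in\mathcal X,\ I\in\mathcal I\}$, define
\[
S_0(x,l)=\sum_i w(x+i\delta,l)f(x+i\delta-m(l)),\qquad
S_1(x,l)=\sum_i i\,w(x+i\delta,l)f(x+i\delta-m(l)).
\]

\begin{lemma}\label{lem:up}
Suppose $\int_{\mathcal X}|S_0|\,dx\le\beta$ and $\int_{\mathcal X}S_1\,dx\ge c$ for all $l$, and $E[w^2I^2]/n$ is below a sufficiently small constant. Then the root of $\mathbb P_n\phi=0$ satisfies, with probability at least $0.95$,
\[
|\hat\psi-\psi|\le C\big\{(E[w^2]/n)^{1/2}+\rho\beta\big\}.
\]
\end{lemma}
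\begin{proof}
We have $\hat G(\hat\psi-\psi)=\mathbb P_n\phi(\psi)$, where $\hat G=\delta\,\mathbb P_n[wIss^\top]$. The condition on $S_1$ gives $E\hat G\succeq c\,\mathrm{Id}$, and $E\|\hat G-E\hat G\|^2\le CE[w^2I^2]/n$. By \eqref{orbit},
\begin{equation}\label{bias}
E\phi(\psi)=E\Big[s(L)\int_{\mathcal X}(h-\hat h)(x,L)\,S_0(x,L)\,dx\Big],
\end{equation}
which has norm at most $C\rho\beta$. Also $E|\phi(\psi)|^2\le CE[w^2]$. Apply Chebyshev's inequality to $\hat G$ and to $\mathbb P_n\phi(\psi)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:det}}
\begin{proof}
\textbf{Step 1: The Wronskian.} Let $\chi$ be the characteristic function of $f$. A linear relation among $f_0,\ldots,f_k$ makes the product of $\chi$ and a trigonometric polynomial vanish. Since $\chi\ne0$ near zero, the relation is trivial. Linearly independent analytic functions have a Wronskian that is not identically zero. Thus $W\not\equiv0$, and likewise $V=\det[f_i^{(j)}]_{0\le i,j<k}\not\equiv0$.

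\textbf{Step 2: If $D\equiv0$, then $f$ solves a differential equation.} For $k=1$ we have $D=f_0f_1>0$. So let $k\ge2$, let $f$ be tame, and suppose $D\equiv0$. Choose $y_0$ larger than every zero of $V$. For $y\ge y_0$ there are unique $a_0(y),\ldots,a_{k-1}(y)$ such that
\begin{equation}\label{ode}
\sum_{j<k}a_j(y)f^{(j)}(y+i\delta)=(y+i\delta)f(y+i\delta),\qquad i=0,\ldots,k-1.
\end{equation}
The first $k$ columns in $D(y)$ are independent and $D(y)=0$. Their span therefore contains $(if_i)_{i=0}^k$, and hence $((y+i\delta)f_i)_{i=0}^k$. So \eqref{ode} also holds for $i=k$. The equations for $i=1,\ldots,k$ are exactly those defining $a_j(y+\delta)$. Thus $a_j(y+\delta)=a_j(y)$.

By Cramer's rule, $a_j=N_j/V$, where $N_j$ is a polynomial in $y$ and the $f_i^{(r)}(y)$. The function $N_j-a_j(y_0)V$ vanishes at $y_0,y_0+\delta,\ldots$, so by tameness it vanishes identically. The $a_j$ are therefore constant. By analyticity, $\sum_{j<k}a_jf^{(j)}(y)=yf(y)$ on all of $\mathbb R$.

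\textbf{Step 3: Only Normal densities solve it.} Take Fourier transforms in the sense of tempered distributions. This gives $\chi'=p\chi$ for a polynomial $p$, so $\chi$ is the exponential of a polynomial. By the theorem of \citet{marc}, a characteristic function of that form has an exponent of degree at most two. Hence $f$ is Normal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
\textbf{Step 1: Inverting a matrix of translates.} For $\nu>0$ let
\[
\mathcal E_\nu=\{y\in[-B,B+\delta]:|W(y)|<\nu\}.
\]
By Lemma \ref{lem:det} and analyticity, its Lebesgue measure $|\mathcal E_\nu|$ tends to zero with $\nu$. Let $\eta'=\min(\eta,\eta_\nu)$, with $\eta_\nu\in(0,1]$ chosen below. Put $u_j=j\eta'/k$ and
\[
F(y)=[f(y+i\delta-u_j)]_{0\le i,j\le k}.
\]
Let $Q$ be the triangular matrix for which column $j$ of $FQ$ is the $j$th forward difference quotient in $u$ at zero, with step $\eta'/k$. Then $\|Q\|\le C(\eta')^{-k}$ and, uniformly on $[-B,B+\delta]$,
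\[
F(y)Q=[(-1)^jf_i^{(j)}(y)]_{i,j}+O(\eta').
\]
The leading matrix is bounded and has determinant $\pm W(y)$. For small enough $\eta_\nu$, it follows that $\|(FQ)^{-1}\|\le C_\nu$ off $\mathcal E_\nu$. Since $F^{-1}=Q(FQ)^{-1}$ and $\eta'\ge\eta_\nu\eta$, we have $\|F^{-1}\|\le C_\nu\eta^{-k}$ there.

\textbf{Step 2: Hiding the blip.} Let $\omega$ be uniform on $\{0,\ldots,k\}$ and write $y=x-\hat m(l)$. For $y\in\mathcal E_\nu$ put $h_j(x,l)=0$. Otherwise put
\[
(h_j(x,l))_{j=0}^k=-\alpha\,F(y)^{-1}\,\mathrm{diag}(0,1,\ldots,k)\,F(y)\,(1,\ldots,1)^\top .
\]
Then $|h_j|\le\rho$ whenever $\alpha\le c_\nu\rho\eta^k$. For $y\notin\mathcal E_\nu$ and $0\le i\le k$, Bayes' rule gives
\[
\bar h(x+i\delta,l)=\frac{\sum_jF_{ij}h_j}{\sum_jF_{ij}}=-\alpha i.
\]
So $d=0$ unless $X-\hat m(L)\in\mathcal E_\nu$ and $I\in\mathcal I$, in which case $|d|\le k\alpha$. Thus $E[d^2]\le C\alpha^2|\mathcal E_\nu|$, with $C$ independent of $\nu$.

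\textbf{Step 3: Conclusion.} Lemma \ref{lem:lo} gives
\[
R_n\ge\min\{c_\nu\rho\eta^k,\ c\,(n|\mathcal E_\nu|)^{-1/2}\}.
\]
If $\sqrt n\rho\eta^k\to\infty$ along a subsequence, then $\liminf\sqrt nR_n\ge c|\mathcal E_\nu|^{-1/2}$ along it, for every $\nu$. Letting $\nu\to0$ shows that $\sqrt nR_n\to\infty$ along that subsequence. Under the hypothesis of part 2, $d\equiv0$, so $R_n\ge c_\nu\rho\eta^k$. Together with \eqref{param}, this proves both parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
We treat known and estimated densities together. Let $\Pi$ be a probability law on $[-\eta,\eta]$, put $\bar f(y)=\int f(y-u)\,\Pi(du)$, and define
\[
\Delta=\max_{j<k}\ \sup_{y\in\mathcal Y}|\tilde f^{(j)}(y)-\bar f^{(j)}(y)|,\qquad\mathcal Y=[-B,B+(k+1)\delta].
\]
Assume $\Delta\le1$. When $\tilde f=f$, take $\Pi$ to be the point mass at zero, so that $\Delta=0$.

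\textbf{Step 1: Orthogonality.} Fix $(x,l)$, and write $y=x-\hat m(l)$ and $w_i=w(x+i\delta,l)$. These weights are bounded by a constant. A determinant with a repeated column vanishes, so $\sum_iw_i\tilde f^{(j)}(y+i\delta)=0$ for $j<k$. Let $\Phi(u)=\sum_iw_if(y+i\delta-u)$. For $j<k$,
\[
\Big|\int\Phi^{(j)}d\Pi\Big|=\Big|\sum_iw_i\,(\bar f^{(j)}-\tilde f^{(j)})(y+i\delta)\Big|\le C\Delta.
\]
The continuous function $\Phi^{(j)}$ attains its $\Pi$-average somewhere in $[-\eta,\eta]$. With suprema over that interval,
\[
\sup|\Phi^{(j)}|\le C\Delta+2\eta\sup|\Phi^{(j+1)}|.
\]
Iterating, and using $\sup|\Phi^{(k)}|\le C$, we obtain
\[
|S_0(x,l)|=|\Phi(m(l)-\hat m(l))|\le C(\eta^k+\Delta).
\]
Part 1 now follows from \eqref{bias}.

\textbf{Step 2: Rate.} The weights are polynomials in the numbers $\tilde f^{(j)}(y+i\delta)$, which differ from $f_i^{(j)}(y)$ by $O(\eta+\Delta)$. Hence $S_1=D(y)^2+O(\eta+\Delta)$. By Lemma \ref{lem:det} and analyticity, $b\mapsto\int_{\mathcal X}D(x-b)^2dx$ is positive and continuous, so it is bounded below on $[-B,B]$. If $\eta+\Delta$ is below a constant $\eta_0$, Lemma \ref{lem:up} gives
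\begin{equation}\label{rate}
|\hat\psi-\psi|\le C\{n^{-1/2}+\rho(\eta^k+\Delta)\}
\end{equation}
with probability at least $0.95$. If $f$ is known and $\eta\ge\eta_0$, use instead $w=\one\{X\in\mathcal X,I=1\}$. Lemma \ref{lem:up} then gives error $C(n^{-1/2}+\rho)$, which is of the required order. This proves part 2.

\textbf{Step 3: Unknown density.} We may assume $a\le1/4$. Let $\Pi$ be the law of $m(L)-\hat m(L)$. By independence in \eqref{loc}, $\bar f$ is the density of $A-\hat m(L)$. Each derivative of $\bar f$ is bounded on compact sets, uniformly over $\mathcal P$.

Use a smooth compactly supported kernel of order $r\ge(k+1)/(2a)$ and bandwidth $b=n^{-a/(k+1)}$. On $\mathcal Y$, the estimates of derivatives up to order $k$ have bias $O(b^r)$ and variance $O(n^{-1}b^{-2k-1})$. The inequality $\|\varphi\|_\infty\le C(\|\varphi\|_2+\|\varphi'\|_2)$ on $\mathcal Y$ gives $E\Delta^2\le Cn^{2a-1}$. Thus $\Delta\le Cn^{a-1/2}$ with probability at least $0.95$, and then $\rho\Delta\le Cn^{-1/2}$. Apply \eqref{rate} conditionally on the half-sample used for $\tilde f$.
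\end{proof}

\subsection{Proof of Theorem \ref{thm:inf}}\label{app:inf}
\begin{proof}
Steps 1--4 prove part 1. For fixed $(x,l)$ put $z_i=\exp\{x-\hat m(l)+i\delta\}$, so that $c\le z_0\le C$. With $\theta=e^{-u}$,
\begin{equation}\label{tilt}
f(\log z-u)=\theta^\kappa e^{(1-\theta)z}f(\log z),\qquad f(\log z)=z^\kappa e^{-z}/\Gamma(\kappa).
\end{equation}
Constants in these steps do not depend on the integers $J$ and $M$ introduced below.

\textbf{Step 1: Upper bound.} We use Richardson extrapolation weights. Let $\lambda=e^{-\delta}$ and
\[
p(v)=\prod_{r=0}^{J-1}(v-\lambda^r)=\sum_{j=0}^Jp_jv^j.
\]
Put $w(x-j\delta,l)=-p_j/f(\log z_{-j})$ for $0\le j\le J$, and $w=0$ elsewhere. Take $u=m(l)-\hat m(l)$, so that $|1-\theta|\le2\eta$. Expanding the exponential in \eqref{tilt} gives
\[
S_0=-\theta^\kappa\sum_{r\ge0}\frac{\{(1-\theta)z_0\}^r}{r!}\,p(\lambda^r).
\]
Here $p(\lambda^r)=0$ for $r<J$, and $|p(\lambda^r)|\le\lambda^{J(J-1)/2}$ for $r\ge J$. Thus $|S_0|\le C\eta^J\lambda^{J(J-1)/2}$.

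The coefficients of $p$ alternate in sign, so
\[
\sum_j|p_j|=\prod_{r<J}(1+\lambda^r)\le C,\qquad \sum_j|p_j|\lambda^j=\prod_{r<J}(\lambda+\lambda^r)\le C\lambda^J .
\]
Also $p'(1)=\prod_{r=1}^{J-1}(1-\lambda^r)\ge c$. Therefore
\[
S_1=\theta^\kappa\sum_jjp_je^{(1-\theta)z_0\lambda^j}=\theta^\kappa\{p'(1)+O(J\lambda^J)\}\ge c
\]
once $J$ is at least a constant $J_0$. By \eqref{tilt}, $E[w^2]\le C\sum_jp_j^2\lambda^{-\kappa j}\le Ce^{\kappa\delta J}$.

Choose $J=\max\{J_0,\lceil\tau/\delta\rceil+1\}$. By \eqref{tau}, $\rho\eta^J\lambda^{J(J-1)/2}\le n^{-1/2}$. Since $\tau\le\sqrt{\delta\log n}$, we also have $E[w^2I^2]/n\le CJ^2e^{\kappa\delta J}/n\to0$. Lemma \ref{lem:up} gives $R_n\le Cn^{-1/2}e^{\kappa\tau/2}$.

\textbf{Step 2: A prior and an interpolating polynomial.} Let the integer $M$ exceed a large constant, and put
\[
N=M+\lceil3\delta^{-1}\log M\rceil,\qquad b=\eta/M^4.
\]
Then $N+1\le2M$, $z_{N-M}\asymp M^3$ and $bz_{N-M}\le1$. For $\omega\in\{-1,1\}^N$, let $\theta_\omega=1+b\,\#\{j:\omega_j=-1\}$ and $u_\omega=-\log\theta_\omega\in[-\eta,0]$. Give $\omega$ probability proportional to $\theta_\omega^{-\kappa}$.

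By \eqref{tilt}, the auxiliary density of $A$ given $L$ is at most $2^\kappa f(\log z_I)$. Given $(A,L)$, the probability of $\omega$ is proportional to $e^{(1-\theta_\omega)z_I}$. The signs $\omega_j$ are therefore conditionally independent, each with mean $\tanh(bz_I/2)$.

Let $\zeta_j=\tanh(bz_{j-M}/2)$ for $0\le j\le N$. On $(0,1/2]$ we have $\tanh v\ge v/2$ and $d\log\tanh v/d\log v\ge1/2$. Hence
\begin{equation}\label{nodes}
\zeta_j\ge bz_{j-M}/4,\qquad \zeta_{j+1}/\zeta_j\ge e^{\delta/2}.
\end{equation}
It follows that $|\zeta_i-\zeta_j|\ge\max(\zeta_i,\zeta_j)(1-e^{-\delta|i-j|/2})$, and so
\[
\prod_{j\ne i}\frac{\zeta_j}{|\zeta_i-\zeta_j|}\le C\prod_{j<i}\frac{\zeta_j}{\zeta_i}\le Ce^{-\delta i(i+1)/4}.
\]
Let $P(v)=\sum_{r=0}^Na_rv^r$ be the polynomial with $P(\zeta_j)=j$ for $0\le j\le N$. Lagrange's formula gives, for $v\ge0$,
\begin{equation}\label{major}
\sum_r|a_r|v^r\le\sum_i i\prod_{j\ne i}\frac{v+\zeta_j}{|\zeta_i-\zeta_j|}\le C\prod_{j=0}^N(1+v/\zeta_j).
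\end{equation}
Set $h_\omega(x,l)=\alpha\big(M-\sum_{r=0}^Na_r\,\omega_1\cdots\omega_r\big)$, where the empty product is 1. Conditional independence gives
\[
d=\alpha\,\{I+M-P(\tanh(bz_I/2))\}.
\]

\textbf{Step 3: The size of $d$.} By interpolation, $d=0$ for $-M\le I\le N-M$.

For $I<-M$, the argument of $P$ is at most $\zeta_0$, so \eqref{nodes} and \eqref{major} give $|P|\le C$. These indices contribute to $E[d^2]$ at most
\[
C\alpha^2\sum_{i<-M}(1+|i+M|)^2e^{\kappa\delta i}\le C\alpha^2e^{-\kappa\delta M}.
\]

For $I>N-M$, we have $z_I\ge cM^3$ and $\tanh(bz_I/2)/\zeta_j\le Cz_Ie^{\delta M}$. By \eqref{major}, $|d|\le\alpha(Cz_Ie^{\delta M})^{2M}$. For large $M$ this gives
\[
d^2f(\log z_I)\le\alpha^2\exp(CM^2+CM\log z_I-z_I)\le\alpha^2e^{-z_I/2}.
\]
These indices contribute at most $C\alpha^2e^{-cM^3}$. Altogether $E[d^2]\le C\alpha^2e^{-\kappa\delta M}$, so $nE[d^2]\le1$ for $\alpha=cn^{-1/2}e^{\kappa\delta M/2}$.

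\textbf{Step 4: The size of $h_\omega$.} Taking $v=1$ in \eqref{major} and using \eqref{nodes},
\[
\sum_r|a_r|\le C\prod_{j=0}^N\frac{8}{bz_{j-M}}\le(CM^4/\eta)^{N+1}e^{\delta M(M+1)/2}.
\]
With the above $\alpha$, it follows that
\begin{align*}
\log(\sqrt n\,\|h_\omega\|_\infty)&\le\delta M^2/2+CM\log M+(M+C\log M)\log(1/\eta)\\
&\le\delta M_1^2/2+M_1\log(1/\eta),
\end{align*}
where $M_1=M+C_1\log M$ for a sufficiently large constant $C_1$. By \eqref{tau}, $\|h_\omega\|_\infty\le\rho$ whenever $\delta M_1\le\tau$.

If $\tau$ exceeds a large constant, then $M=\lfloor\tau/\delta-C_1\log(\tau/\delta)\rfloor$ meets all the requirements. Lemma \ref{lem:lo} gives $R_n\ge cn^{-1/2}\tau^{-C}e^{\kappa\tau/2}$. For smaller $\tau$, use \eqref{param}.

\textbf{Step 5: Normal residual.} For the upper bound, apply Theorem \ref{thm:upper} to the window $\mathcal W\cap[0,\delta)$, which has depth one.

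For the lower bound, let $\omega$ be uniform on $\{0,\ldots,J\}$ and put $u_j=j\eta/J$. Write $\varphi(u)=f(A-\hat m(L)-u)$. Since $(A-\hat m(L)-u)\varphi(u)=\sigma^2\varphi'(u)$,
\[
\delta I\sum_j\varphi(u_j)=\sum_j\{\hat m(L)+u_j-X\}\varphi(u_j)+\sigma^2\sum_j\varphi'(u_j).
\]
Differentiating the Lagrange interpolant at these nodes gives numbers $b_j$, depending only on $J$ and $\eta$, with $|b_j|\le C_J/\eta$ and
\[
\Big|\sum_j\varphi'(u_j)-\sum_jb_j\varphi(u_j)\Big|\le C_J\,\eta^J\sup_{[0,\eta]}|\varphi^{(J+1)}|.
\]
Put $h_j(x,l)=-(\alpha/\delta)\{\hat m(l)+u_j-x+\sigma^2b_j\}$, so that $|h_j|\le C_J\alpha/\eta$. The last supremum is at most $C_Je^{C_J|A|}\varphi(0)$. Hence $|d|\le C_J\alpha\eta^Je^{C_J|A|}$ and $E[d^2]\le C_J\alpha^2\eta^{2J}$. Apply Lemma \ref{lem:lo} with $\alpha=c_J\min\{\rho\eta,n^{-1/2}\eta^{-J}\}$, and combine with \eqref{param}. This argument applies to every window.

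\textbf{Step 6: The mixture.} Take $w(a,l)=-\cos\{\pi(a-\hat m(l))/\delta\}$. Since $w(a+\delta,l)=-w(a,l)$, the two mixture components cancel in $S_0$, giving $S_0=0$. With $A'|L\sim N(m(L),\sigma^2)$, the same pairing gives
\[
\int_0^\delta S_1\,dx=-\tfrac12E[w(A',L)|L=l]=\tfrac12e^{-\pi^2\sigma^2/(2\delta^2)}\cos\{\pi(m(l)-\hat m(l))/\delta\}\ge c
\]
when $\eta\le\delta/3$. Lemma \ref{lem:up} and \eqref{param} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}\label{app:tv}
\begin{proof}
\textbf{Step 1: Rate.} At the true parameter, $U_{T-1}=Y$ and $U_t=U_{t+1}-\gamma_{t+1}$. Backward induction gives $E[U_t|A_t,H_t]=\mu_t$. The calculations in Lemma \ref{lem:up} and Appendix \ref{app:upper} therefore apply at each time. The time-$t$ score has mean $O(\rho_t\eta_t^{k_t})$ and bounded second moment.

The stacked estimating equations are linear in $\psi$ and block triangular, because the time-$t$ score involves only $\psi_t,\ldots,\psi_{T-1}$. All blocks of the coefficient matrix are bounded. With probability tending to one, the diagonal blocks have bounded inverses. Back substitution proves part 1.

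\textbf{Step 2: Threshold.} Fix $t$. Let $L_t$ be uniform on $[0,1]$ and independent of the past, and let $m_j=0$ for $j\ne t$. Generate $(L_t,A_t,Y)$, independently of all other variables, from the point exposure laws in Appendix \ref{app:lower}, with $\rho/2$ in place of $\rho$. Reduce $c_\nu$ if necessary so that $k_t\alpha\le\rho/2$. Then $|\mu|\le\rho$ everywhere.

For $j>t$, $\mu_j=\mu(A_t,L_t)$. For $j<t$, $\mu_j$ is the constant $E[\mu(g_t(A_t),L_t)]$. Thus all blips other than $\gamma_t$ vanish, and every zero outcome pilot has error at most $\rho$. Since $|\mu|\le1$ and $|\gamma_t|\le1$, each $U_j$ has second moment at most 6. These laws satisfy the assumptions of the theorem, and the additional variables carry no information about $\psi_t$. The argument of Appendix \ref{app:lower} gives part 2.
\end{proof}

\end{document}
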